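\documentclass[12pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newcommand{\V}{\mathbf{V}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\G}{\mathsf{G}}

\begin{document}

\title{HOW FAR THE SOJOURN TIME TAIL OF THE $M/M/1$-PS QUEUE CAN BE IMPROVED WITHOUT DELAYING ANY CUSTOMER}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent A service discipline is protective if no customer ever leaves later than under processor sharing (PS). We show that in the $M/M/1$ queue with unit mean service time and load $\rho<1$, the sojourn time \emph{tail} of every online protective discipline is at least the sojourn time \emph{density} of PS. We give one parameter-free discipline that has the asymptotically smallest tail in this class for each $\rho$. As $\epsilon=1-\rho\to0$ it attains the lower bound asymptotically, uniformly for $t\ge\epsilon^{-1}\log^5(1/\epsilon)$, so its far tail is smaller than that of PS by a factor of about $4/\epsilon^2$. We also compute, for each service requirement, the supremum over this class of the conditional decay rate. Finally, for fixed $\rho$, a scheduler that knows the future and may stretch every PS sojourn time by a fixed factor can still lower the unconditional tail by at most a constant factor.
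\end{abstract}

\section{Introduction}
Processor sharing (PS), which goes back to Kleinrock \cite{KL}, divides the server equally among the customers present. It is the usual benchmark for fair service. When service times are light tailed, however, it makes very long sojourns much more likely than first-in first-out (FIFO) does.

Consider the $M/M/1$-PS queue with service rate $1$ and arrival rate $\rho<1$. Let $\V$ be the steady state sojourn time, $p(t)$ its density, and $\V(x)$ the sojourn time of a customer who requires $x$ units of service. The formula of Pollaczek \cite{PO} and Flatto \cite{FL} for random order service, combined with an identity of Cohen \cite{COH}, gives
\begin{equation}\label{PF}
\Pr[\V>t]\sim C_0\,t^{-5/6}e^{-\gamma t-\gamma_1t^{1/3}},\qquad t\to\infty,
\end{equation}
where $\gamma=(1-\sqrt\rho)^2$, $\gamma_1=3(\pi/2)^{2/3}\rho^{1/6}$ and $C_0=C_0(\rho)>0$. The FIFO tail is $e^{-(1-\rho)t}$, which is exponentially smaller. Morrison \cite{MO} expanded the law of $\V$ for $\epsilon=1-\rho\to0$, on time scales up to $\epsilon^{-3}$.

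Zhen and Knessl \cite{ZK} recovered these results from expansions of the law of $\V(x)$, starting from the transform of Coffman, Muntz and Trotter \cite{COF}. They found that the exponential decay rate $\theta_*(x)$ of $\V(x)$, which is $-r_*(x)$ in their notation, satisfies
\begin{equation}\label{ZK}
\theta_*(x)=\gamma+\frac{\pi^2}{\sqrt\rho\,x^2}-\frac{2\pi^2(1+\sqrt\rho)}{\rho(1-\sqrt\rho)x^3}+O(x^{-4}),\qquad x\to\infty,
\end{equation}
and that the second term produces the $t^{1/3}$ in (\ref{PF}). This decay rate was also studied by Egorova and Zwart \cite{EZ}.

PS can be improved at nobody's expense. Friedman and Henderson \cite{FH} showed that their fair sojourn protocol (FSP) finishes every customer no later than PS does. Disciplines with this property are called \emph{protective}, and Friedman and Hurley \cite{FU} described the online ones by means of a slack vector. Every tail estimate for PS is thus an upper bound for a large class of disciplines, and one may ask how much better the best of them can do.

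We answer this question for the $M/M/1$ queue. For online protective disciplines, the first two terms in (\ref{ZK}) cannot be improved. The third can, and we find its optimal value from an exact equation for the optimal rate. In (\ref{PF}) only the constant $C_0$ can be improved, and it cannot be brought below $\gamma C_0$. We construct a discipline whose unconditional tail is asymptotically optimal in this class for each $\rho$, and which reaches $\gamma C_0$ as $\rho\uparrow1$. The order of magnitude in (\ref{PF}) remains a lower bound even if the scheduler knows the future and need only be protective up to a fixed factor.

The closest lower bound that we know is due to Wierman and Zwart \cite{WZ}. They showed that a work conserving online discipline that does not learn the service distribution cannot be tail optimal for both heavy and light tails. On the light tailed side this concerns only the exponential rate. Protective disciplines are treated further in Wierman's thesis \cite{WI}, but we know of no earlier result that gives the exact order of the $M/M/1$ tail for this class, or even for FSP. Without the protection constraint, the best tail constant in the light tailed $M/G/1$ queue was found by Yu and Scully \cite{YS}. For PS itself with more general input, see Mandjes and Zwart \cite{MZ} and Zhen and Knessl \cite{ZK2}.

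Several of our tools are borrowed. Virtual time and finishing tags come from fair queueing \cite{DKS}, and the slack inequalities come from \cite{FU}. Serving a favored job whenever the deadlines of the others allow it is known in real-time scheduling as slack stealing \cite{LR}. The branching description of PS is standard (see, e.g., \cite{EZ}), as is its spectral description \cite{KM}, \cite{GB}.

Section 2 states the results as four theorems. Section 3 contains the sample path arguments, section 4 treats a fixed load, and section 5 treats heavy traffic. Section 6 lists what remains open.

\section{Summary of results}
An \emph{input} is a locally finite set of distinct arrival times $t_k$ with service requirements $x_k>0$, such that all busy periods are finite. A \emph{schedule} divides a server of unit speed among the customers, with preemption allowed, and a \emph{discipline} assigns a schedule to every input. It is \emph{online} if the schedule up to time $t$ depends only on the pairs $(t_k,x_k)$ with $t_k\le t$. It is \emph{protective} if, on every input, no customer finishes later than under PS. Randomized disciplines are covered by conditioning on the random choices.

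We run a PS queue alongside the real one, on the same input. Let $v_k(t)$ be the remaining work of customer $k$ under PS, which we call its \emph{residual}, and let $w_k(t)$ be its remaining work in the real queue. Sums at time $t$ run over the customers with $t_k\le t$.

Our discipline $\G$ (guarded FIFO) is defined as follows. Let $j$ be the oldest unfinished customer. We call $j$ \emph{blocked} if some unfinished customer $i$ with $v_i<v_j$ satisfies
\begin{equation}\label{block}
\sum_{k:\,v_k\le v_i}w_k=\sum_k\min(v_k,v_i).
\end{equation}
If $j$ is not blocked, $\G$ serves $j$. Otherwise it serves the unfinished customer with the smallest residual, breaking ties by age.

\begin{theorem}\label{th1}
The discipline $\G$ is online and protective. For every online protective discipline $\D$, every input and every customer $j$, the following hold.
\begin{enumerate}
\item If $v_j(t)$ is positive and strictly larger than all other residuals at time $t$, then $\D$ has not finished $j$ by time $t$.
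\item Let $b$ be the first time, at or after $t_j$, by which $\G$ has finished all customers older than $j$. Then
\begin{equation}\label{compare}
w_j^{\G}(t)\le\sum_{k:\,t_k\le b}w_k^{\D}(t),\qquad t\ge b.
\end{equation}
\end{enumerate}
\end{theorem}

In the remaining theorems the input is a stationary Poisson stream of rate $\rho\in(0,1)$ with independent exponential requirements of mean $1$, and a tagged customer is added at time $0$. Its sojourn time under $\D$ is $\V_\D(x)$ if it requires $x$ units of service, and $\V_\D$ if its requirement is exponential with mean $1$. The conditional decay rate is
$$\theta_\D(x)=\sup\{\theta:\ \E[e^{\theta\V_\D(x)}]<\infty\}.$$

\begin{theorem}\label{th2}
For $\rho<1$ and $x>0$, let $\widehat\theta(x)$ be the unique root $\theta>\gamma$ of
\begin{equation}\label{root}
x=\int_\rho^\infty\frac{dR}{\max\{R^2-(1+\rho-\theta)R+\rho,\ R(R-1)\}}.
\end{equation}
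\begin{enumerate}
\item Every online protective discipline has $\theta_\D(x)\le\widehat\theta(x)$.
\item For each $\theta'<\widehat\theta(x)$ there is an online protective discipline with $\theta_\D(y)\ge\theta'$ for all $y$ in a neighborhood of $x$.
\item As $x\to\infty$,
\begin{equation}\label{gain}
\widehat\theta(x)=\theta_*(x)+\frac{2\pi^2d}{\sqrt\rho\,x^3}+O(x^{-4}),
\end{equation}
where
\begin{equation}\label{d}
d=\begin{cases}\dfrac1{1-\sqrt\rho},&\rho\le1/4,\\[3mm]
\dfrac1{\sqrt\rho}+2\log\dfrac{\sqrt\rho}{1-\sqrt\rho},&\rho>1/4.\end{cases}
\end{equation}
As $x\to0^+$, $\widehat\theta(x)\sim x^{-1}\log(1/x)$.
\end{enumerate}
\end{theorem}

To the order shown in (\ref{gain}), the most that can be done for a long job is to give it the decay rate that PS gives to a job shorter by $d$. For very short jobs the gain is an unbounded factor, since $\theta_*(x)\sim x^{-1}\log(1/\rho)$ \cite{ZK}.

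For the unconditional distribution we set
$$P_{\min}(t)=\inf_\D\Pr[\V_\D>t].$$
The infimum is over all online protective disciplines, including those designed for the given $\rho$, the given $t$ and the tagged customer.

\begin{theorem}\label{th3}
For fixed $\rho<1$ the following hold.
\begin{enumerate}
\item For all $t\ge0$,
\begin{equation}\label{density}
P_{\min}(t)\ge p(t)\ge\gamma\Pr[\V>t].
\end{equation}
Moreover $p(t)\sim\gamma\Pr[\V>t]$ as $t\to\infty$.
\item As $t\to\infty$,
\begin{equation}\label{optimal}
\Pr[\V_\G>t]\sim P_{\min}(t).
\end{equation}
\item For each $K\ge1$ there is $\kappa=\kappa(\rho,K)>0$ with the following property. Let $\D$ be any discipline, not necessarily online, under which every customer $k$ stays at most $KV_k+K$, where $V_k$ is its PS sojourn time. Then
\begin{equation}\label{robust}
\Pr[\V_\D>t]\ge\kappa\Pr[\V>t],\qquad t\ge0.
\end{equation}
\end{enumerate}
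\end{theorem}

In particular, every protective discipline, including FSP, has a tail of exact order $t^{-5/6}e^{-\gamma t-\gamma_1t^{1/3}}$. In heavy traffic the first inequality in (\ref{density}) is sharp.

\begin{theorem}\label{th4}
Let $\rho=1-\epsilon$ with $\epsilon\to0^+$.
\begin{enumerate}
\item Uniformly for $t\ge\epsilon^{-1}\log^5(1/\epsilon)$,
\begin{equation}\label{HT}
\Pr[\V_\G>t]\sim P_{\min}(t)\sim p(t).
\end{equation}
Hence the upper and lower limits of $\Pr[\V_\G>t]/\Pr[\V>t]$ as $t\to\infty$ are both $(1+o(1))\epsilon^2/4$.
\item At $t=1/(2\epsilon)$ we have $p(t)\le2\epsilon$, while $\Pr[\V_\D>t]\ge1/192$ for every protective discipline that commutes with time shifts, such as $\G$.
\end{enumerate}
\end{theorem}

Thus (\ref{HT}) covers the time scales $\epsilon^{-2}$ and $\epsilon^{-3}$ of \cite{MO} and \cite{ZK} and all larger ones, and its range is optimal up to the logarithmic factor.

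\section{Derivations for an arbitrary input}
The \emph{virtual time} $a(t)$ grows at rate $1/n$ when the PS queue holds $n\ge1$ customers, and is constant when that queue is empty. The \emph{tag} of customer $k$ is $h_k=a(t_k)+x_k$, so that $v_k(t)=(h_k-a(t))^+$. For a level $h\ge a(t)$ we define
$$\Lambda(h,t)=\sum_k\min\{v_k(t),h-a(t)\},\qquad W(h,t)=\sum_{k:\,h_k\le h}w_k(t),$$
and the \emph{slack} $S(h,t)=\Lambda(h,t)-W(h,t)$.

Let $\D$ be online and protective, and delete all arrivals after time $t$. This does not change the state at time $t$. On the shortened input, PS finishes all customers with $h_k\le h$ by time $t+\Lambda(h,t)$. Since $\D$ must do the same,
\begin{equation}\label{slack}
S^\D(h,t)\ge0.
\end{equation}
For large $h$ this says that $\sum w_k\le\sum v_k$. The reverse inequality holds for any schedule, so $\D$ conserves work. For any work conserving schedule,
\begin{equation}\label{slack2}
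S(h,t)=\sum_{k:\,h_k>h}\big[w_k(t)-(h_k-h)\big].
\end{equation}
Thus $S(h,\cdot)$ jumps up by $h-a(t_k)$ at an arrival with $h_k>h$, whatever the schedule. Otherwise it decreases by exactly the service given to tags above $h$.

Under the hypothesis of part 1 of Theorem \ref{th1}, we can choose $h\in[a(t),h_j)$ at least as large as all other tags. Then (\ref{slack}) and (\ref{slack2}) give $w_j^\D(t)\ge h_j-h>0$, which proves that part.

Now consider $\G$. Condition (\ref{block}) says that $S(h_i,t)=0$. While $j$ is served, the slacks at lower unfinished tags fall at unit rate, and service to $j$ stops when one of them reaches zero. While the smallest unfinished tag is served, no slack at an unfinished tag changes. So the rule switches at most once between consecutive arrivals or completions, and it is well defined and work conserving. Since $\Lambda$ is nonnegative and nondecreasing in $h$, nonnegative slack at the unfinished tags implies nonnegative slack at all levels, and arrivals preserve this. Hence an unfinished customer $i$ always has $w_i(t)\le\Lambda(h_i,t)$. The right side tends to zero as $i$ approaches its PS departure, so $\G$ is protective.

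To prove (\ref{compare}), denote its right side by $Z(t)$ and set $\Phi=w_j^\G-Z$. This function is continuous on $[b,\infty)$, and $\Phi(b)\le0$ by work conservation. Suppose that $\Phi(t')>0$, and let $t$ be the first point at which $\Phi$ attains its maximum over $[b,t']$. Then $t>b$ and
\begin{equation}\label{first}
\Phi(t)>0,\qquad \Phi(s)<\Phi(t)\quad\text{for }b\le s<t.
\end{equation}
While $\G$ serves $j$, the function $\Phi$ cannot increase. Therefore, just before $t$, customer $j$ is blocked by some customer $i$. With $h=h_i<h_j$ we have
\begin{equation}\label{tight}
S^\G(h,t-)=0\le S^\D(h,t-).
\end{equation}
Let $s$ be the last time before $t$ with $W^\G(h,s-)=0$. Between $\max(s,b)$ and $t$ there is always unfinished work with tag at most $h$. During that period, $j$ is therefore the only customer with tag above $h$ that $\G$ serves.

Suppose first that $s\le b$. The customers with $h_k>h$ and $b<t_k<t$ are untouched by $\G$, so $w_k^\G(t)=x_k\ge w_k^\D(t)$ for them. We insert (\ref{slack2}) in (\ref{tight}) and cancel these customers to get
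$$w_j^\G(t)\le\sum_{h_k>h,\ t_k\le b}w_k^\G(t)\le\sum_{h_k>h,\ t_k\le b}w_k^\D(t)\le Z(t).$$
This contradicts (\ref{first}).

Suppose next that $s>b$. At time $s-$ the slack of $\G$ at level $h$ exceeds that of $\D$ by $W^\D(h,s-)$, and afterwards the two slacks have the same jumps. So (\ref{tight}) gives
$$w_j^\G(s)-w_j^\G(t)\ge W^\D(h,s-)+\{\text{service by $\D$ to tags above $h$ in $(s,t)$}\}.$$
All customers counted in $Z$ arrived before $s$, so the right side is at least $Z(s)-Z(t)$. Then $\Phi(t)\le\Phi(s)$, which again contradicts (\ref{first}). This proves Theorem \ref{th1}.

\section{Derivations for the case $\rho<1$}
We set $q=\sqrt\rho$, $\epsilon=1-\rho$ and $a(0)=0$. We use the standard description of the stationary PS queue \cite[section 3.3]{KE}. The tagged customer finds $n$ others with probability $(1-\rho)\rho^n$. Given $n$, their attained services and residuals are all independent and exponential with mean $1$. At later times, given the history of PS arrivals and departures, the residuals of the untagged customers are still independent and exponential. The same applies to the tagged customer when its requirement is exponential.

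\subsection{The conditional decay rate}
Let the tagged customer stay forever. Then $\V(a)$ is the real time at which the virtual time reaches $a$. In virtual time, each customer present generates new ones at rate $\rho$, and each untagged customer leaves at rate $1$. If $N_a$ is the number of untagged customers at virtual time $a$, then $\V(a)=\int_0^a(N_u+1)du$.

For $\theta\le0$ and $0\le z<1$, the function $\Psi(a,z)=\E[e^{\theta\V(a)}z^{N_a}]$ solves the forward equation
$$\Psi_a=[\rho(z-1)+\theta](z\Psi_z+\Psi)+(1-z)\Psi_z,\qquad\Psi(0,z)=\frac{1-\rho}{1-\rho z}.$$
The solution is $1/(\alpha-\beta z)$, where
$$\alpha'=(\rho-\theta)\alpha-\beta,\quad\beta'=\rho\alpha-\beta,\quad\alpha(0)=1/\epsilon,\quad\beta(0)=\rho/\epsilon.$$
The ratio $R=\beta/\alpha$ satisfies
\begin{equation}\label{ric}
R'=P_\theta(R):=R^2-(1+\rho-\theta)R+\rho=(R-q)^2+(\theta-\gamma)R,
\end{equation}
with $R(0)=\rho$. It is positive and nondecreasing in $\theta$, and $\alpha>0$ until $R$ blows up.

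The functions $\alpha$ and $\beta$ are entire in $\theta$, and the Laplace transform of a positive measure is singular at its abscissa of convergence. Hence the identity $\E[e^{\theta\V(a)};N_a=n]=R^n/\alpha$ extends to every real $\theta$ for which $R$ is finite on $[0,a]$. For such $\theta$ and all $z\ge0$,
\begin{equation}\label{Psi}
\Psi(a,z)=\frac1{\alpha(a)[1-R(a)z]}\ \text{ if }R(a)z<1,\qquad\Psi(a,z)=\infty\ \text{ otherwise.}
\end{equation}
Taking $z=1$ shows that $\theta_*(x)$ is the root $\theta>\gamma$ of $x=X_*(\theta)$, where $X_*(\theta)=\int_\rho^1dR/P_\theta(R)$.

Let $X(\theta)$ be the integral in (\ref{root}). It decreases continuously and strictly from $\infty$ to $0$ on $(\gamma,\infty)$. The difference $P_\theta(R)-R(R-1)=\rho-(\rho-\theta)R$ is positive on $[\rho,1]$ and changes sign at most once. Therefore
$$X(\theta)=\inf_{u>1}\left\{\int_\rho^u\frac{dR}{P_\theta(R)}+\log\frac u{u-1}\right\}.$$
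The integral here is the value of $a$ at which $R(a)=u$. Also, $u(1-e^{a-x})\ge1$ is equivalent to $x-a\ge\log(u/(u-1))$. We conclude that
\begin{itemize}
\item[(a)] if $x>X(\theta)$, then $R$ is finite on $[0,a]$ and $R(a)(1-e^{a-x})\ge1$ for some $a<x$;
\item[(b)] if $x<X(\theta)$, then $R$ is finite and $R(a)(1-e^{a-x})<1$ on $[0,x]$.
\end{itemize}

Let $\theta>\widehat\theta(x)$ and take $a$ from (a). Given the history up to virtual time $a$, all untagged residuals are below $x-a$ with probability $(1-e^{a-x})^{N_a}$. In that event $\V_\D(x)>\V(a)$, by Theorem \ref{th1}. Thus
$$\E[e^{\theta\V_\D(x)}]\ge\Psi(a,1-e^{a-x})=\infty,$$
which proves part 1 of Theorem \ref{th2}.

For part 2 we fix $\theta$ with $\max(\gamma,\theta')<\theta<\widehat\theta(x)$, and $x'$ with $x<x'<\min(2x,X(\theta))$. Let $I\subset(0,x')$ be a short open interval containing $x$, and call a customer \emph{marked} if its requirement lies in $I$. We reassign the PS shares of the server by three rules.
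\begin{itemize}
\item An unfinished marked customer uses its own share.
\item An unmarked customer lends its share to the oldest unfinished marked customer with a smaller tag. If there is none, it uses the share itself.
\item A finished marked customer spends the rest of its share repaying its lenders.
\end{itemize}
When a marked customer finishes, its residual equals its debt. The debt is thus repaid by its PS departure, which precedes that of each lender. So this online discipline $\D$ is protective.

Let the tagged customer require $y\in I$. Let $M_a$ count the untagged customers present at virtual time $a$ with tag above $y$. It is nondecreasing for $a\le y$. Let $J$ count the marked customers, including the tagged one, that are in the PS queue at some time in $[0,t]$.

Suppose that $\V_\D(y)>t$. Then $a(t)<y$, and the unmarked customers counted by $M$ lend all the service that PS gives them in $[0,t]$. The total lent is at most $2xJ$, so $\int_0^{a(t)}M_u\,du\le4xJ$. For any $\eta>0$ it follows that either $\V(\eta)>t$, or there is $a\in\{0,\eta,2\eta,\dots\}$ with $a<y$ and
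\begin{equation}\label{grid}
M_a\le4xJ/\eta,\qquad\V(a+2\eta)>t.
\end{equation}
Indeed, we take $a$ with $a+\eta\le a(t)<a+2\eta$.

Let $Y$ have the law of $\V(2\eta)$ given $N_0=0$, and put $\chi=\E[e^{\theta Y}]$. By (\ref{Psi}), $\E[e^{\theta\V(2\eta)}]$ is finite for small $\eta$, so $\chi\to1$ as $\eta\to0$. Given all residuals at virtual time $a$, the branching property shows that $\V(a+2\eta)-\V(a)$ is stochastically at most a sum of $N_a+1$ independent copies of $Y$. Hence, for $0<\zeta<1$,
$$\E\big[e^{\theta\V(a+2\eta)}\zeta^{M_a}\big]\le\chi\,\Psi\big(a,\chi(1-e^{a-x'}+\zeta)\big).$$
By (b) applied to $x'$, we can fix $\eta$ and $\zeta$ so small that the right side is bounded for $0\le a\le x'$. Markov's inequality and (\ref{grid}) then give, for any $\delta>0$,
$$\Pr[\V_\D(y)>t]\le Ce^{-\theta t}\zeta^{-4x\delta t/\eta}+\Pr[J>\delta t].$$
We choose $\delta$ so that the first term is $O(e^{-\theta't})$. Now $J-1$ is the sum of a geometric variable, whose ratio tends to $0$ with the length $|I|$, and a Poisson variable of mean at most $|I|t$. So the second term is $O(e^{-\theta t})$ if $I$ is short enough. This proves part 2.

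For part 3 we write $\theta=1+\rho-2q\cos v$, so that $P_\theta(R)=(R-q\cos v)^2+q^2\sin^2v$. Integration gives, as $v\to0^+$,
\begin{equation}\label{Xstar}
X_*(\theta)=\frac\pi{qv}-c_*+O(v),\qquad c_*=\frac{1+q}{q(1-q)}.
\end{equation}
The difference $X(\theta)-X_*(\theta)$ is the part of the integral (\ref{root}) over $R>1$, which is a Lipschitz function of $\theta\ge\gamma$. We evaluate it at $\theta=\gamma$. If $\gamma\ge\rho$, that is, if $\rho\le1/4$, it is $\int_1^\infty(R-q)^{-2}dR=1/(1-q)$. Otherwise the two terms in the maximum cross at $R_1=\rho/(\rho-\gamma)$, and it is
$$\frac1{1-q}-\frac1{R_1-q}+\log\frac{R_1}{R_1-1}=\frac1q+2\log\frac q{1-q}.$$
So $X$ satisfies (\ref{Xstar}) with $c_*-d$ in place of $c_*$. Since $\theta=\gamma+qv^2+O(v^4)$, inversion yields
$$\theta_*(x)=\gamma+\frac{\pi^2}{q(x+c_*)^2}+O(x^{-4}),\qquad\widehat\theta(x)=\gamma+\frac{\pi^2}{q(x+c_*-d)^2}+O(x^{-4}).$$
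These give (\ref{ZK}) and (\ref{gain}). As $\theta\to\infty$ we have $P_\theta(R)\sim R(R+\theta)$ uniformly for $R\ge\rho$. Hence $X(\theta)\sim\theta^{-1}\log\theta$, which gives the result for $x\to0^+$.

\subsection{The unconditional tail}
Now the tagged requirement is exponential, and $N(t)$ is the number of untagged PS customers at real time $t$. Until time $\V$, this chain moves up from $n$ at rate $\rho$, moves down at rate $n/(n+1)$, and is killed at rate $1/(n+1)$. Therefore
\begin{equation}\label{p}
p(t)=\E\left[\frac1{N(t)+1};\ \V>t\right].
\end{equation}
Given the history, the $N(t)+1$ residuals are independent with a common continuous law. So (\ref{p}) is also the probability that the tagged customer is present at time $t$ and has the strictly largest residual. By Theorem \ref{th1}, $P_{\min}(t)\ge p(t)$.

We next collect some estimates for PS. Let $\widetilde\Pr_m$ be the law of the chain that starts at $m$ and has the rates $q$, $qn/(n+1)$ and $q/(n+1)$. For the same starting point, on paths that survive to time $t$,
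\begin{equation}\label{tilt}
d\Pr/d\widetilde\Pr=e^{-\gamma t}q^{N(t)-N(0)}.
\end{equation}
Under $\widetilde\Pr$, the increments of $N$ before killing are those of a difference $\xi$ of two independent Poisson processes of rate $q$. The exponential martingale bound gives, with an absolute constant $c>0$,
\begin{equation}\label{walk}
\widetilde\Pr\Big[\max_{u\le s}\xi(u)\ge r\Big]\le e^{-c\min(r,\,r^2/s)}.
\end{equation}

Put $g_t(m,n)=\widetilde\Pr_m[N(t)=n,\V>t]$ and $g(t)=g_t(0,0)$. The chain has total jump rate $2q$ and is reversible for the weights $n+1$. Its spectral representation \cite{KM} is
\begin{equation}\label{KM}
g_t(m,n)=(n+1)\int_{-1}^1e^{-2qt(1-\omega)}f_m(\omega)f_n(\omega)\,\nu(d\omega).
\end{equation}
Here $\nu$ is a probability measure that does not depend on $\rho$, $f_0=1$, and $f_{n+1}=2\omega f_n-\frac n{n+1}f_{n-1}$. In terms of the Chebyshev polynomials $U_n$ of the second kind, the recurrence reads
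$$f_n=U_n+\sum_{k=1}^{n-1}\frac{U_{n-1-k}\,f_{k-1}}{k+1}.$$
Since $|U_n(\omega)|\le U_n(1)$ on $[-1,1]$, induction gives $|f_n(\omega)|\le f_n(1)$. At $\omega=1$ the recurrence is that of the Laguerre polynomials at $-1$, so $f_n(1)=\sum_k\binom nk/k!\le e^{2\sqrt n}$. Thus
\begin{equation}\label{kernel}
g_t(m,n)\le(n+1)e^{2\sqrt m+2\sqrt n}g(t).
\end{equation}
Using (\ref{tilt}) and summing over $m$ and $n$, we obtain
\begin{equation}\label{Vg}
\epsilon e^{-\gamma t}g(t)\le\Pr[\V>t]\le C(\rho)e^{-\gamma t}g(t).
\end{equation}
By (\ref{KM}), $g$ is a decreasing function of $qt$ alone. So (\ref{PF}) and (\ref{Vg}), used for one value of $\rho$, give absolute constants with
\begin{equation}\label{glow}
g(t)\ge ce^{-Ct^{1/3}}\qquad\text{for all }t\ge0,\ \rho<1.
\end{equation}

From (\ref{p}), (\ref{tilt}) and (\ref{KM}) we also get
$$p(t)=\epsilon e^{-\gamma t}\int_{-1}^1e^{-2qt(1-\omega)}\Big(\sum_nq^nf_n(\omega)\Big)^2\nu(d\omega).$$
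Hence $p$ is a mixture of exponentials with rates at least $\gamma$. It is therefore decreasing and log-convex, and $p(t)/\Pr[\V>t]$ decreases to a limit, which is $\gamma$ by (\ref{PF}). This completes part 1 of Theorem \ref{th3}.

Given $\V>t$ and the path of $N$ on $[0,t]$, each departure removes a uniformly chosen untagged customer. Suppose that $N\le m$ on an interval $I\subset[0,t]$ that contains at least $\ell$ departures. Then, conditionally on such a path,
\begin{equation}\label{stay}
\Pr[\text{some untagged customer is in the PS queue throughout }I]\le me^{-\ell/m}.
\end{equation}

Let $H_t$ be the event that $\V>t$ and some untagged customer is in the PS queue throughout $[0,t/2]$ or throughout $[t/2,t]$. Suppose that $\V_\G>t$ and $H_t$ fails. Since $\G$ is protective, $\V>t$ and the time $b$ in Theorem \ref{th1} is at most $t/2$. Every untagged customer that arrived by time $b$ has left PS by time $t$, so any online protective $\D$ has finished it. Then (\ref{compare}) forces $\V_\D>t$. Consequently
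\begin{equation}\label{GH}
\Pr[\V_\G>t]\le P_{\min}(t)+\Pr[H_t].
\end{equation}

For $t\ge3$ let $L=\log t$ and $m=t/L^2$. We apply (\ref{stay}) to the paths that stay at or below $m$ and have at least $qt/4$ departures in each half of $[0,t]$. On any other path, either $N(0)>m/2$, or the walk rises by $m/2$, or a half has too few departures. By (\ref{tilt}), an event $E\subset\{\V>t\}$ determined by the path on $[0,t]$ has probability at most $\epsilon e^{-\gamma t}\sum_nq^n\widetilde\Pr_n[E]$. Using $\epsilon/(1-q)\le2$, $q\le e^{-\epsilon/2}$, (\ref{walk}) and the Poisson lower tail bound, we find
\begin{equation}\label{H}
\Pr[H_t]\le2te^{-qL^2/4}\Pr[\V>t]+2e^{-\gamma t}\Big[e^{-\epsilon t/(4L^2)}+e^{-ct/L^4}+2e^{-qt/16}\Big],
\end{equation}
with an absolute constant $c$. For fixed $\rho$, the right side is $o(p(t))$ by (\ref{density}) and (\ref{PF}). Together with (\ref{GH}) and $P_{\min}\ge p$, this proves (\ref{optimal}).

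Finally we prove (\ref{robust}). For the rest of this section, constants may depend on $\rho$ and $K$. Let
$$F_t=\{N(0)=N(t)=0,\ \V>t\}.$$
By (\ref{Vg}), $\Pr[F_t]=\epsilon e^{-\gamma t}g(t)\ge c\Pr[\V>t]$. We show that, given $F_t$, there is probability at least $1/2$ that all untagged customers who have arrived by time $t$ have deadlines $t_k+KV_k+K\le t+O(1)$.

Let $s_i=(1+1/(4K))^i$. For $s_{i+1}\le t$, let $I_i=[t-s_{i+1},t-s_i]$, and write $s=s_{i+1}$. Call the path on $[t-s,t]$ \emph{irregular} if it exceeds $s^{0.9}$, or if it has fewer than $q|I_i|/2$ departures in $I_i$. By the Markov property at time $t-s$, (\ref{kernel}), and $g(t)\ge g(t-s)g(s)$,
$$\Pr[\text{irregular}\mid F_t]\le\frac1{g(s)}\sum_n(n+1)e^{2\sqrt n}\,\widetilde\Pr_n[\text{irregular},\ N(s)=0,\ \V>s].$$
A path from $n$ to $0$ that exceeds $s^{0.9}$ has range at least $r=\max(n,s^{0.9})$. By (\ref{walk}) and symmetry, its probability is at most $2e^{-cr^{8/9}}$. The other irregular paths have $n\le s^{0.9}$ and too few departures, which has probability at most $e^{-cs}$. So the sum is $O(e^{-cs^{0.8}})$, and by (\ref{glow}) the same holds after division by $g(s)$, with a smaller $c$.

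By (\ref{stay}), the probability given $F_t$ that an untagged customer stays throughout $I_i$ is therefore at most $Cs\,e^{-cs^{0.1}}$, uniformly in $t$. We fix $i_0$ so that these bounds sum to at most $1/4$ over $i\ge i_0$.

Suppose that $F_t$ holds and none of these events occurs. Consider a customer $k$ arriving at time $t-u\in(0,t]$. If $s_{i+1}\le u<s_{i+2}$ with $i\ge i_0$, then $V_k\le u-s_i\le u/(2K)$, so its deadline is at most $t+K$. If $u<s_{i_0+1}$, then $V_k\le u$ because $N(t)=0$. In both cases the deadline is at most $t+T$, where $T=Ks_{i_0+1}+K$.

Given $N(0)=0$, the deadlines of the customers who arrived before time $0$ are independent of the future. Their supremum is almost surely finite, because the stationary PS sojourn time has a finite mean. For $t\ge t_0(\rho,K)$ it is thus at most $t$ with probability at least $3/4$. This gives the claimed probability $1/2$.

With further probability $e^{-(1+\rho)T}$, the PS queue has no arrival or departure in $(t,t+T]$. Then every schedule has unfinished work at time $t+T$, and under $\D$ this work can belong only to the tagged customer. Hence
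$$\Pr[\V_\D>t]\ge\tfrac12e^{-(1+\rho)T}\Pr[F_t],\qquad t\ge t_0.$$
This gives (\ref{robust}) for $t\ge t_0$. Smaller $t$ follow by monotonicity, after decreasing $\kappa$.

\section{Derivations for the case $\rho\approx1$}
In this section $\epsilon$ is small and all constants are absolute. We first show that
\begin{equation}\label{low2}
\Pr[\V>t]\ge\tfrac12e^{-11\sqrt{\epsilon t}},\qquad\epsilon^{-1}\le t\le\epsilon^{-2}.
\end{equation}
Let $r=\sqrt{t/\epsilon}$, so that $r\ge\epsilon t$ and $r^2\ge t$. The event $N(0)\ge4r$ has probability at least $e^{-10\epsilon r}$. With a permanent tagged customer, $N(\cdot)-N(0)$ dominates a walk that moves up at rate $\rho$ and down at rate $1$. By Kolmogorov's inequality, this walk stays above $-3r$ on $[0,t]$ with probability at least $1/2$. If both events occur, then $a(t)\le t/r=\epsilon r=\sqrt{\epsilon t}$. The tagged requirement exceeds this with probability $e^{-\sqrt{\epsilon t}}$, and (\ref{low2}) follows.

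Next we check that $\Pr[H_t]=o(p(t))$ uniformly for $t\ge\epsilon^{-1}\log^5(1/\epsilon)$. In this range $\gamma\ge\epsilon^2/4\ge1/(4t^2)$, so the first term in (\ref{H}) is at most $8t^3e^{-qL^2/4}p(t)$. For the second term there are two cases.

If $t\ge\epsilon^{-2}$, then $\epsilon t\ge\sqrt t$, and the bracket in (\ref{H}) is $O(e^{-c\sqrt t/L^2})$. On the other hand, (\ref{density}), (\ref{Vg}) and (\ref{glow}) give $p(t)\ge ct^{-3}e^{-\gamma t-Ct^{1/3}}$.

If $t\le\epsilon^{-2}$, then $p(t)\ge ct^{-2}e^{-11\sqrt{\epsilon t}}$ by (\ref{low2}). Here $\epsilon t\ge(L/2)^5$, so both $\epsilon t/L^2$ and $t/L^4$ are of larger order than $\sqrt{\epsilon t}+L$. In both cases the second term is $o(p(t))$.

In view of (\ref{density}) and (\ref{GH}), it remains to prove that $P_{\min}(t)\le(1+o(1))p(t)$. For this we may use a discipline designed for the time $t$ and the tagged customer $j$.

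Let $\tau=\epsilon^{-1/2}$, and follow PS until time $t-\tau$. Suppose that $j$ is then one of $n$ customers present, with residuals $v_k$. We call these $n$ customers the \emph{pool}. Later arrivals receive their PS shares. The total share that PS gives to the pool is spent on its members one at a time, in increasing order of $v_k$, with one change: $j$ overtakes every $i$ with $2v_j/n<v_i<v_j$.

Whatever the later arrivals, the pool has received $\sum_k\min(v_k,v_i)$ when PS finishes $i$. Our order is therefore protective provided that
\begin{equation}\label{overtake}
v_i\cdot\#\{k:v_k>v_i\}\ge v_j\qquad\text{whenever }2v_j/n<v_i<v_j.
\end{equation}
If (\ref{overtake}) fails, or if $j$ is absent, we simply continue with PS. This defines an online protective discipline $\D$. When (\ref{overtake}) holds, $j$ is finished once the pool has received $n(2v_j/n)+v_j=3v_j$.

Given $n$, the residuals are independent exponentials. With probability $1-O(n^{-1.6})$, all of the following hold:
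\begin{itemize}
\item[(i)] at most one residual exceeds $1.8\log n$;
\item[(ii)] at least $4\log n$ residuals exceed $0.9\log n$;
\item[(iii)] at least $n/2$ residuals exceed $1/2$;
\item[(iv)] at most $n$ customers arrive in the next $17\log n$ time units.
\end{itemize}
For (i) this is a union bound over pairs. The others follow from Chernoff bounds, since the means are $n^{0.1}$, $ne^{-1/2}$ and at most $17\log n$.

Suppose that (i)--(iv) hold, $n$ is large, and $v_j$ is not the largest residual. Then $v_j\le1.8\log n$. The count in (\ref{overtake}) is at least $2$ when $v_i>0.9\log n$, at least $4\log n$ when $1/2<v_i\le0.9\log n$, and at least $n/2$ when $v_i\le1/2$. In each case (\ref{overtake}) holds.

Within the period in (iv), and until the virtual time has advanced by $1/2$, the pool receives at least $1/3$ of the server. Once the virtual time has advanced by $1/2$, the pool has received at least $n/4\ge3v_j$. So $j$ finishes within time $9v_j\le17\log n$. Since $\Pr[9v_j>\tau]=e^{-\tau/9}$, we obtain
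\begin{equation}\label{local}
\Pr[\V_\D>t\mid\V>t-\tau,\ N(t-\tau)+1=n]\le\frac1n+Cn^{-1.6}+e^{-\tau/9}.
\end{equation}

For small $n$ we use protection instead. The generator of the killed chain maps the function $(n+1)/(2-\rho)$ of the total number $n$ to $-1$. So the remaining PS sojourn time has mean at most $n+1$. If $n(n+1)\le\tau$, the left side of (\ref{local}) is therefore at most $(n+1)/\tau\le1/n$.

Averaging over $n$, and using (\ref{p}) and (\ref{density}), we get
$$P_{\min}(t)\le\big[1+C\tau^{-0.3}+\gamma^{-1}e^{-\tau/9}\big]p(t-\tau)=(1+o(1))\,p(t-\tau).$$
We have $p(0)\le1$, and $p(1/\epsilon)\ge c\epsilon^2$ by (\ref{low2}). Since $p$ is log-convex and $t-\tau\ge1/\epsilon$,
$$\frac{p(t-\tau)}{p(t)}\le\left(\frac{p(0)}{p(1/\epsilon)}\right)^{\epsilon\tau}\le(C\epsilon^{-2})^{\sqrt\epsilon}\to1.$$
This proves (\ref{HT}). The statement after (\ref{HT}) follows because $p(t)/\Pr[\V>t]\to\gamma$ as $t\to\infty$, and $\gamma\sim\epsilon^2/4$.

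For part 2 of Theorem \ref{th4}, let $t=1/(2\epsilon)$. A decreasing density satisfies $p(t)\le1/t=2\epsilon$. Let $\mathbf B$ be the tagged requirement. The mean work in the system is at least $\rho/\epsilon$, and for a discipline that commutes with time shifts it is at most $\rho\,\E[\mathbf B\V_\D]$, by Campbell's formula. Since $\V_\D\le\V$,
$$\frac1\epsilon\le\E[\mathbf B\V_\D]\le\frac1{2\epsilon}+\Big(\E[\mathbf B^2\V^2]\,\Pr[\V_\D>t]\Big)^{1/2}.$$
By (\ref{Psi}) with $\theta=0$, $N_a$ has the same geometric law for all $a$. So $\E[\V(x)^2]\le x^2\E[(N_0+1)^2]\le2x^2/\epsilon^2$, and $\E[\mathbf B^2\V^2]\le48/\epsilon^2$. This gives $\Pr[\V_\D>t]\ge1/192$.

\section{Discussion}
The factors $e^{-\gamma t}$, $e^{-\gamma_1t^{1/3}}$ and $t^{-5/6}$ in (\ref{PF}) are not peculiar to equal sharing. In the $M/M/1$ queue, no discipline that keeps each sojourn time within a fixed factor of its PS value can have a tail of smaller order. The constant in front can nevertheless be reduced a great deal. An online protective scheduler must keep the customer with the largest PS residual. In heavy traffic this is asymptotically the only obstacle to releasing a very old customer, and that is why the optimal tail is the PS density.

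Some questions remain. For fixed $\rho$ we have identified an asymptotically optimal discipline, but we have not evaluated $P_{\min}(t)/p(t)$ as $t\to\infty$. We know only that this ratio lies between $1$ and $1/\gamma$, and that for large $t$ it approaches $1$ as $\rho\uparrow1$. The disciplines in part 2 of Theorem \ref{th2} depend on $x$, and we do not claim that a single discipline attains $\widehat\theta(x)$ for all $x$. We have also not found the best constant for schedulers that know the future. Finally, Theorem \ref{th1} makes no assumption on the distributions, so it may serve as a starting point for the same questions in the $GI/G/1$ queue.

\begin{thebibliography}{99}
\bibitem{COF} E. G. Coffman, R. R. Muntz and H. Trotter, Waiting time distributions for processor-sharing systems, J. ACM 17 (1970) 123--130.
\bibitem{COH} J. W. Cohen, On processor sharing and random service, J. Appl. Probab. 21 (1984) 937.
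\bibitem{DKS} A. Demers, S. Keshav and S. Shenker, Analysis and simulation of a fair queueing algorithm, Proc. ACM SIGCOMM (1989) 1--12.
\bibitem{EZ} R. Egorova and B. Zwart, Tail behavior of conditional sojourn times in processor-sharing queues, Queueing Systems 55 (2007) 107--121.
\bibitem{FL} L. Flatto, The waiting time distribution for the random order service $M/M/1$ queue, Ann. Appl. Probab. 7 (1997) 382--409.
\bibitem{FH} E. J. Friedman and S. G. Henderson, Fairness and efficiency in web server protocols, Proc. ACM SIGMETRICS (2003) 229--237.
\bibitem{FU} E. J. Friedman and G. Hurley, Protective scheduling, technical report, Cornell University, 2003.
\bibitem{GB} F. Guillemin and J. Boyer, Analysis of the $M/M/1$ queue with processor sharing via spectral theory, Queueing Systems 39 (2001) 377--397.
\bibitem{KM} S. Karlin and J. McGregor, The differential equations of birth-and-death processes, and the Stieltjes moment problem, Trans. Amer. Math. Soc. 85 (1957) 489--546.
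\bibitem{KE} F. P. Kelly, Reversibility and Stochastic Networks, Wiley, 1979.
\bibitem{KL} L. Kleinrock, Time-shared systems: a theoretical treatment, J. ACM 14 (1967) 242--261.
\bibitem{LR} J. P. Lehoczky and S. Ramos-Thuel, An optimal algorithm for scheduling soft-aperiodic tasks in fixed-priority preemptive systems, Proc. IEEE Real-Time Systems Symposium (1992) 110--123.
\bibitem{MZ} M. Mandjes and B. Zwart, Large deviations of sojourn times in processor sharing queues, Queueing Systems 52 (2006) 237--250.
\bibitem{MO} J. A. Morrison, Response-time distribution for a processor-sharing system, SIAM J. Appl. Math. 45 (1985) 152--167.
\bibitem{PO} F. Pollaczek, La loi d'attente des appels t\'el\'ephoniques, C. R. Acad. Sci. Paris 222 (1946) 353--355.
\bibitem{WI} A. Wierman, Scheduling for Today's Computer Systems: Bridging Theory and Practice, Ph.D. thesis, Carnegie Mellon University, CMU-CS-07-126, 2007.
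\bibitem{WZ} A. Wierman and B. Zwart, Is tail-optimal scheduling possible?, Oper. Res. 60 (2012) 1249--1257.
\bibitem{YS} G. Yu and Z. Scully, Strongly tail-optimal scheduling in the light-tailed $M/G/1$, arXiv:2404.08826.
\bibitem{ZK} Q. Zhen and C. Knessl, Asymptotic expansions for the conditional sojourn time distribution in the $M/M/1$-PS queue, arXiv:0907.2910.
\bibitem{ZK2} Q. Zhen and C. Knessl, Asymptotic expansions for the sojourn time distribution in the $M/G/1$-PS queue, arXiv:0902.1199.
\end{thebibliography}

\end{document}
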